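# DBN Bandits: The Minimax Regret of Learning to Rank with Unobserved Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A click shows that a web page looked attractive, but not that it was useful. The *dynamic Bayesian network (DBN)* click model separates the two: each item has its own attraction and satisfaction probabilities, and users may click several times or leave unsatisfied. We study *DBN bandits*, the problem of maximizing satisfaction online when only clicks are observed. We determine its minimax regret up to logarithmic factors, jointly in the number of items $L$, the list length $K$, the horizon $n$, and the known persistence $\gamma\in[1/2,1]$ of users. A polynomial-time algorithm attains this rate. For $\gamma=1$ the rate is
$$\sqrt{Ln}+L^{3/7}K^{-2/7}n^{4/7}+L^{2/5}K^{-3/5}n^{3/5}+K^{-1/3}n^{2/3},$$
and each term dominates in some range. To our knowledge, this is the first regret-optimal ranking algorithm that has to infer from clicks which items are satisfactory.

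## 1. Introduction

Online learning to rank is well understood in the cascade model, where a click ends the search and is itself the reward (Kveton et al., 2015; Combes et al., 2015; Vial et al., 2022). In multi-click extensions of this model, the reward is the satisfaction of the user, which is hidden. Katariya et al. (2016) asked whether these extensions can be learned efficiently. They answered the question for the dependent click model (DCM) when the order of its termination probabilities is known. In that case the most attractive items are optimal, so nothing about satisfaction has to be learned.

We answer the question for the DBN (Chapelle & Zhang, 2009), where satisfaction depends on the item. The most attractive item may now be worthless. The only evidence against it is that users go on to click on something else. So what the agent learns about an item depends on the items placed after it, and it learns nothing about satisfaction at the last position.

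This paper has three contributions. First, we construct an estimator of satisfaction that uses later items as a probe. Second, we build on it an algorithm, $\mathtt{dbnProbe}$, and bound its regret with no assumption on the attraction or satisfaction probabilities. Finally, we prove a lower bound that matches in all four parameters, up to logarithmic factors.

We write $[n]=\{1,\dots,n\}$. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides absolute constants, and $x\lesssim y$ means $x=O(y\log^c n)$ for an absolute constant $c$. Sample sizes are rounded up.

## 2. Background

The user is shown a list $A=(A_1,\dots,A_K)$ of distinct items from $[L]$ and starts by examining $A_1$. An examined item $e$ is clicked with its *attraction probability* $a(e)$. A clicked item satisfies the user with its *satisfaction probability* $\sigma(e)$, and a satisfied user leaves. A user who is not satisfied at a position, with or without a click, examines the next position with probability $\gamma$, the *persistence*. All these draws are independent.

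The case $\gamma=1$ is the simplified DBN. If $\sigma$ is also constant, we get the DCM with equal termination probabilities, and $\sigma\equiv1$ gives the cascade model.

The *relevance* of $e$ is $w(e)=a(e)\sigma(e)$. Let $X_d(A)=\prod_{i\le d}(1-w(A_i))$. The probability of satisfaction is
$$f(A)=\sum_{i=1}^K\gamma^{i-1}X_{i-1}(A)\,w(A_i)=1-\sum_{d=1}^K\mu_dX_d(A),$$
where $\mu_d=(1-\gamma)\gamma^{d-1}$ for $d<K$ and $\mu_K=\gamma^{K-1}$. The optimal list $A^*$ sorts the items by relevance, and it minimizes every $X_d$.

## 3. DBN Bandits

We define the problem in Section 3.1, the estimator in Section 3.2, and the algorithm in Section 3.3.

### 3.1 Setting

In each of $n$ steps, the agent shows a list to a new user and observes only the clicks. It knows $n$ and $\gamma$, but neither $a$ nor $\sigma$. Throughout, $K\ge2$, $n\ge L\ge2K$, and $\gamma\in[1/2,1]$. The regret of a list is
$$\operatorname{reg}(A)=f(A^*)-f(A)=\sum_{d=1}^K\mu_dr_d(A),\qquad r_d(A)=X_d(A)-X_d(A^*)\ge0 .$$
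The regret $R(n)$ of the agent is the expected sum of the regrets of its lists. Define
$$H=\min\Big\{K,\frac1{1-\gamma}\Big\},\qquad M=L\gamma^{2K},\qquad \nu=\min\{1-\gamma,K^{-2}\}.$$
We show that the minimax regret is, up to logarithmic factors,
$$B(n)=\sqrt{Ln}+\Big(\frac{M^3n^4}{K^2}\Big)^{1/7}+\Big(\frac{M^2n^3}{K^3}\Big)^{1/5}+(M\nu n^2)^{1/3}+\Big(\frac{n^2}{H}\Big)^{1/3}.$$
The terms with $M$ arise from balancing $n\rho$ against the three terms of $M\psi(\rho)/\rho^2$, where
$$\psi(\rho)=(\rho/K)^{2/3}+\rho^{1/2}K^{-3/2}+\nu .$$

The algorithm uses the following constants. Let $h=\lfloor H/2\rfloor$, $D=\min\{K,\lceil H\log n\rceil\}$, and $\Lambda=C\log n$ for a large absolute constant $C$. Let $\rho_*$ be the largest power of two not exceeding $\min\{1/2,B(n)/n\}$, and let $b_{\min}$ be the largest power of two not exceeding $\rho_*/(4h)$. Then $1\le h\le K/2$, $\gamma^h\ge1/2$, $D\lesssim h$, and $\rho_*/h\ge2/n$. Since $1-\gamma\le1/H$, and $H=1/(1-\gamma)$ whenever $D<K$, we also have
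$$\sum_{d\le D}\frac{\mu_d}{\gamma^d\,d}\lesssim\frac1H,\qquad\sum_{d>D}\mu_d\le\frac1n.\tag{1}$$

### 3.2 Learning Satisfaction from Clicks

The algorithm first assigns to each item a *class* $b(e)\in\{1,\frac12,\dots,b_{\min}\}$ such that
$$a(e)\le b(e),\qquad\text{and}\qquad a(e)\ge b(e)/4\ \text{ unless }b(e)=b_{\min}.\tag{2}$$
All later learning is done by *tests*.

The list of a test contains a block $T$ of $t\le h$ consecutive *targets* of one class $b$. It also contains a later block $P$ of at most $h$ consecutive items, the *probe*, which ends at most $3h$ positions after the first target. Let $\alpha=\alpha(P)=1-\prod_{e\in P}(1-a(e))$.

A test has a *precision* $\delta\ge\rho_*/h$ and a *scale* $s\le1/t$. It is skipped if $\delta\ge\min\{b,s\}$. Otherwise it uses a known number $\varphi\le1$ such that $\alpha\ge\varphi/32$. In a *balanced* test, $P$ consists of $t$ items of class $b$, and $\varphi=\min\{1,tb\}$.

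Suppose that we have an estimate $\hat\alpha$ of $\alpha$. For a target $e$ at position $i$, let $Z$ indicate a click on $e$, and let $j$ be the position of the first click after $i$. Define
$$Y=\begin{cases}\gamma^{i-j}&\text{if $j$ precedes the probe},\\ \gamma^{i-j}/\hat\alpha&\text{if $j$ is in the probe},\\0&\text{otherwise, or if there is no such click,}\end{cases}$$
$$G(z)=Z(1-Y)-z\,[Z+(1-Z)Y].$$
The variable $Y$ is an inverse-propensity estimate of the event that $e$ is examined and does not satisfy the user. If $\hat\alpha=\alpha$ and $e$ is examined with probability $x$, then $\mathbb E\,G(z)=x(w(e)-z)$. So $w(e)$ is a root of $\mathbb E\,G$, whatever the unknown $x$ is.

A test first *calibrates* the probe to get $\hat\alpha\in[\varphi/32,1]$. Then it shows its list $N$ more times. There are three kinds of tests.

* **Direct.** Here $N=\Lambda b/(\varphi\delta^2)$. To calibrate, show a list that starts with $P$ for $bN$ steps. Record $\gamma^{1-j}$ if the first click is at a position $j$ in $P$, and $0$ otherwise. Let $\hat\alpha$ be the average, clipped to $[\varphi/32,1]$.
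* **Swap.** The test is balanced, $P$ directly follows $T$, and $t^2b>1$. Again $N=\Lambda b/(\varphi\delta^2)$. To calibrate, show the list $N$ times, and let $\hat p_1$ be the frequency of a click in $T$. Then exchange $T$ and $P$ for $N$ steps, and let $\hat p_2$ be the frequency of a click in $T$ with no click in $P$. Choose $\hat\alpha$ to minimize $|\hat p_2-\gamma^t(1-\hat\alpha)\hat p_1|$.
* **Saturated.** The test is balanced, $P$ directly follows $T$, $tb\ge8\log n$, and $s\ge1-\gamma$. Here $N=\Lambda s/\delta^2$ and $\hat\alpha=1$.

Let $\hat G$ be the average of $G$ over the $N$ steps. For each target, the test returns the interval
$$\{z\in[0,b]:|\hat G(z)|\le\delta(1+z/s)\}.$$

### 3.3 $\mathtt{dbnProbe}$ Algorithm

**Initialization.** For $b=1,\frac12,\dots,2b_{\min}$, split the unclassified items into groups of size $\max\{1,\min\{h,\lfloor1/(8b)\rfloor\}\}$, the last of which may be smaller. Show each group at the start of a list for $\Lambda/b$ steps. The item at position $i$ gets class $b$ if $\gamma^{1-i}$ times its click frequency exceeds $b/3$. The items left at the end get class $b_{\min}$.

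**Intervals and lists.** Each item has an interval $[\ell(e),u(e)]$ for its relevance, initially $[0,b(e)]$. An item *covers* a threshold $\theta$ if its interval contains $\theta$. Let
$$F(\theta)=\{e:\ell(e)>\theta\},\qquad k(\theta)=|F(\theta)|.$$
A list is *consistent* if it is obtained by giving each item a score in its interval and taking the top $K$ items in order, with any tie-breaking. To show items *on top* is to insert them at the start of the list sorted by $\ell$, remove their later copies, and keep the first $K$ positions.

**The leader.** Fix one item $e^\circ$ of the highest class and call it the *leader*. The other items are *ordinary*. A test of an ordinary item *against the leader* is a direct test with $P=\{e^\circ\}$, $\varphi=b(e^\circ)$, and $s=1$, calibrated and run on top.

Let $P^\circ$ be the $h$ ordinary items with the largest $u$, and let $\Phi^\circ=\min\{1,\sum_{e\in P^\circ}u(e)\}$. After initialization and after each update, we check whether $\Phi^\circ\le H\rho_*$. If so, we *pin* the leader by setting $\ell(e^\circ)=u(e^\circ)=2b(e^\circ)$ permanently. This artificial interval puts it first in every consistent list.

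**Phases.** For $\rho=\frac12,\frac14,\dots,\rho_*$, run the three steps below with the intervals held fixed. Then intersect each interval with those returned for that item. After the last phase, show any consistent list. The algorithm stops whenever it reaches step $n$.

**Step 1: the leader.** If $e^\circ$ is not pinned, give it a direct test with probe $P^\circ$, $\varphi=\Phi^\circ$, $s=1$, and
$$\delta=\rho\max\{1,H\ell(e^\circ)/\Phi^\circ\}.$$
The calibration list sorts the ordinary items by $u$. The test list puts $e^\circ$ before them.

**Step 2: tests in place.** For each power of two $t\in[1,h]$ and each class $b$, let $\delta=\rho/t$ and $s=1/t$. Call $\theta$ *admissible* if
$$k(\theta)<D,\qquad k(\theta)+2t\le K,\qquad\text{and either } t=1\text{ or }t\theta\le1/4 .$$
We form disjoint *bundles* of ordinary items of class $b$. Their size is $t$ if $t^2b\le1$, and $2t$ otherwise. Repeatedly find the largest admissible $\theta$ that is covered by enough unbundled items, and form a bundle *with threshold $\theta$* from them. Stop when no such $\theta$ exists. Then run the following balanced tests.

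* If $t^2b>1$, split each bundle in half and test each half with the other as its probe. Use a saturated test if $tb\ge8\log n$, and a swap test otherwise.
* If $t^2b\le1$, group the bundles by their *window* $\lfloor k(\theta)/h\rfloor$. The last bundle formed in a window is the probe in direct tests of the other bundles of that window. It is calibrated only once, on top. If $t=1$, its item is also tested against the leader.

To build the list of a balanced test, score the items of $T$ and $P$ by the thresholds of their bundles, and all other items by $\ell$. Break ties in favor of $T$ and then $P$. This list is consistent, and so is the exchanged list of a swap test. If the two thresholds are $\theta_T\ge\theta_P$, then exactly $F(\theta_T)$ precedes $T$, and $P$ ends by position $k(\theta_P)+2t\le\min\{K,k(\theta_T)+3h\}$.

**Step 3: the last position.** This step runs only if $D=K$. The *candidates* are the ordinary items that cover some $\theta$ with $k(\theta)=K-1$. Suppose that there is a candidate. The set $F=F(\theta)$ is the same for all such $\theta$. Sort $F$ by decreasing $u$, let $P_F$ be its first $h$ items, and put
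$$\Phi=\min\Big\{1,\sum_{e\in P_F}u(e)\Big\},\qquad\delta=\rho/\gamma^K .$$
The list $(F,e)$ is consistent for every candidate $e$. Let $t_0$ be the largest power of two not exceeding $\max\{1,\min\{h,K/(12\log n)\}\}$. For each class $b$, define
$$s_b=\begin{cases}1/t_0&\text{if }t_0b<8\log n,\\ \min\{1/t_0,\ \Phi/K+1-\gamma\}&\text{otherwise,}\end{cases}$$
$$c_1=b\,(\rho/\Phi+1-\gamma),\qquad c_2=\Phi s_b/K.$$

* If $\Phi\ge\rho$ and $c_1\le c_2$, test each candidate $e$ of class $b$ *alone*. This is a direct test with probe $P_F$, $\varphi=\Phi$, $s=1$, calibration list $(F,e)$, and test list $(e,F)$.
* Otherwise *sweep* the class. Split its candidates into full bundles of size $2t_0$, at most one bundle of each size $2t$ with $t=t_0/2,\dots,1$, and at most one single item. Test the single item against the leader. Give each half of each bundle a balanced test on top, with the other half as its probe. The test is saturated if $tb\ge8\log n$, and otherwise direct and calibrated on top. The scale is $s_b$ for full bundles and $1/t$ for the others.

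The algorithm only sorts, averages, and intersects intervals, so it runs in polynomial time.

## 4. Analysis

In Section 4.1, we show that all consistent lists have small regret. We derive the upper bound in Section 4.2 and the lower bound in Section 4.3. The lemmas are proved in Appendix A.

### 4.1 Regret of Consistent Lists

**Lemma 1.** *With probability at least $1-1/n$, the classes satisfy (2), and the following holds in every test that is run. If a target $e$ is examined with probability $x$, then*
$$|\hat G(z)-x(w(e)-z)|\le\delta\big(1+\max\{z,w(e)\}/s\big)\quad\text{for all }z\in[0,b].$$

We work on this event until the end of Section 4.2. On it, every interval except that of a pinned leader contains the true relevance. After the update, every $z$ in the interval of a tested target satisfies $x|w(e)-z|\le2\delta(1+u(e)/s)$. Hence
$$x\,(u(e)-\ell(e))\le4\delta\,(1+u(e)/s).\tag{3}$$

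A target is rarely examined if earlier targets turn out to be very relevant. The next lemma shows that the target then also matters less.

**Lemma 2.** *Consider a test, possibly skipped, whose first target is examined with probability $x_0$. Suppose that $t=1$ or $t\theta\le1/4$. Then, in terms of the updated intervals, every target $e$ that covers $\theta$ satisfies*
$$x_0\prod_{e'\in T\cap F(\theta)}(1-w(e'))\cdot(\theta-\ell(e))\le256\,\delta\,(1+\theta/s).$$

Let $\chi(\theta)=\prod_{e\in F(\theta)}\gamma(1-w(e))$. This is the probability that a user gets past $F(\theta)$ when these items are shown first. We call the intervals *$\rho$-accurate* if the following two conditions hold, where $\kappa\lesssim1$ is fixed in the proof of Lemma 4.

* **(I)** If $k(\theta)+m\le D$, then among any $m\ge1$ ordinary items that cover $\theta$, some item $e$ satisfies $\chi(\theta)(\theta-\ell(e))\le\kappa\rho\,(1/m+\theta)$.
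* **(II)** The leader is pinned, or $u(e^\circ)-\ell(e^\circ)\le8\rho\max\{1,H\ell(e^\circ)/\Phi^\circ\}$.

The factor $1/m$ in (I) is what avoids a polynomial loss in $K$.

**Lemma 3.** *Let the intervals be $\rho$-accurate for some $\rho\ge\rho_*$, and let $A$ be consistent. Then $\operatorname{reg}(A)\lesssim\rho$. If $A'$ is obtained by moving or inserting any $g\le2h$ items at the start of $A$, then $\operatorname{reg}(A')\lesssim\rho+g/H$.*

**Lemma 4.** *The initial intervals are $1$-accurate. After phase $\rho$, the intervals are $\rho$-accurate.*

### 4.2 Upper Bound

**Theorem 1.** *In every DBN bandit, the regret of $\mathtt{dbnProbe}$ satisfies $R(n)\lesssim B(n)$.*

*Proof.* The failure of Lemma 1 adds at most $1$ to the regret. Stage $b$ of the initialization takes $\lesssim L+L/(hb)\lesssim L/\rho_*$ steps, and there are $O(\log n)$ stages. The steps after the last phase cost $\lesssim n\rho_*$.

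Now fix a phase $\rho$. Its intervals are $2\rho$-accurate by Lemma 4, so Lemma 3 applies.

*Step 1.* Compare both lists with the consistent list sorted by $u$. Deleting the leader costs at most $w(e^\circ)$. Moving it to the start increases $X_d$ by at most the $d$-th largest ordinary $u$, which is at most $\sum_{P^\circ}u/\min\{d,h\}$. Combining this with (1), or using Lemma 3 when $\Phi^\circ=1$, shows that the test list has regret $\lesssim\rho+\Phi^\circ/H$. By (II) and the choice of $\delta$,
$$w(e^\circ)\le\ell(e^\circ)+16\delta\le\frac{\delta\Phi^\circ}{H\rho}+16\delta.$$
Since $\Phi^\circ>H\rho_*$ and $\delta\ge\rho\ge\rho_*$, the step costs
$$\lesssim\frac1{\Phi^\circ\delta^2}\Big(\delta+\frac{\Phi^\circ}H+\frac{\delta\Phi^\circ}{H\rho}\Big)\lesssim\frac1{H\rho_*^2}.$$

*Step 2.* For each $t$, there are at most $L/t$ balanced tests. Each shows consistent lists for $\lesssim t/\rho^2$ steps, because $b/\varphi\lesssim1/t$ when $tb<8\log n$. Together they cost $\lesssim L/\rho$.

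There are $\lesssim1$ combinations of $t$, class, and window. Each has at most one direct calibration, which takes $\Lambda bt/\rho^2\le\Lambda/(t\rho^2)$ steps of regret $\lesssim\rho+t/H$. Each also has at most one test against the leader, which takes $\lesssim1/\rho^2$ steps of regret $\lesssim\rho+1/H$. All of these cost $\lesssim1/\rho+1/(H\rho^2)$.

*Step 3.* Here $K=D\lesssim t_0\le h$. We first show that
$$f(A^*)\lesssim\Phi+\rho.\tag{4}$$
This is trivial if $\Phi=1$. Otherwise, take a candidate $e$ that covers $\theta$, where $F(\theta)=F$. Then $\theta\le\Phi$, $\sum_Fu\le K\Phi/h\lesssim\Phi$, and
$$f((F,e))\le\sum_Fu+\chi(\theta)w(e).$$
If $w(e)>\theta$, then (I) at threshold $w(e)$ with $m=1$ gives
$$\chi(\theta)(w(e)-\theta)\le\chi(w(e))\,(w(e)-\ell(e))\lesssim\rho.$$
So $f((F,e))\lesssim\Phi+\rho$ in either case. This list is consistent, and (4) follows.

Moving $e$ from the end of $A=(F,e)$ to the start leaves $X_K$ unchanged. It increases every other $X_d$ by at most $X_{d-1}(A)w(A_d)$, so it costs at most $(1-\gamma)f(A)$. Therefore, testing a candidate alone costs
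$$\lesssim\frac b{\Phi\delta^2}\big(\rho+(1-\gamma)\Phi\big)=\frac{c_1}{\delta^2}.$$

In a sweep, a full bundle takes $\lesssim s_b/\delta^2$ steps of regret at most $f(A^*)$. By (4), it costs $\lesssim(c_2+\rho)/\delta^2$ per candidate. There are $\lesssim1$ smaller bundles and single items. Each takes $\lesssim1/(t\rho^2)$ steps of regret $\lesssim\rho+t/H$, as in Step 2.

If $\Phi<\rho$, then $c_2\le\rho$. Otherwise the algorithm chooses the smaller of $c_1$ and $c_2$, and we claim that $\min\{c_1,c_2\}\lesssim\psi(\rho)$. There are three cases.

* If $1-\gamma\ge\rho/\Phi$, then $c_1\le2(1-\gamma)$ and $c_2\lesssim K^{-2}$. The minimum is $\lesssim\nu$.
* If $1-\gamma<\rho/\Phi$ and $t_0b<8\log n$, then $c_1\lesssim\rho/(K\Phi)$ and $c_2\lesssim\Phi/K^2$. So $\sqrt{c_1c_2}\lesssim\rho^{1/2}K^{-3/2}$.
* Otherwise $c_1\le2\rho/\Phi$ and $c_2\le(\Phi/K)^2+\rho/K$. The minimum is at most $\rho/K+(2\rho/\Phi)^{2/3}(\Phi/K)^{2/3}=O((\rho/K)^{2/3})$.

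Since $L/\delta^2=M/\rho^2$, Step 3 costs $\lesssim M\psi(\rho)/\rho^2+L/\rho+1/(H\rho^2)$.

Summing over the $O(\log n)$ phases gives
$$R(n)\lesssim n\rho_*+\frac L{\rho_*}+\frac1{H\rho_*^2}+\frac{M\psi(\rho_*)}{\rho_*^2}.$$
Finally, $B(n)\le5n$, so $\rho_*$ is within a constant factor of $B(n)/n$. Each term above is then $O(B(n))$. ∎

### 4.3 Lower Bound

The lower bound rests on a limit on what one list reveals about satisfaction.

**Lemma 5.** *Let two instances differ only in the satisfaction probability of item $e$. Let its relevances be $w$ and $w'$, with $0<w'\le a(e)/2$. Suppose that $e$ is at position $i$ of a list. Let $Q$ be the probability of a later click, given that $e$ is examined and does not satisfy the user. Then the Kullback–Leibler divergence between the click distributions satisfies*
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le2\gamma^{i-1}(w-w')^2\min\Big\{\frac1{w'},\ \frac Q{a(e)(1-Q)}\Big\}.$$

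We also use two standard facts (Lattimore & Szepesvári, 2020, Chapters 14 and 15). First, the divergence $\mathrm{KL}_n$ between the laws of the $n$-step history is the expected sum of the one-step divergences. Second, the overlap $\int\min\{d\mathbb P,d\mathbb P'\}$ of these laws is at least $\frac12\exp(-\mathrm{KL}_n)$. Hence, if $\operatorname{reg}(A)+\operatorname{reg}'(A)\ge g$ for every list $A$, then
$$R(n)+R'(n)\ge\tfrac12\,ng\exp(-\mathrm{KL}_n).\tag{5}$$

**Theorem 2.** *For every algorithm and all $K\ge2$, $n\ge L\ge2K$, and $\gamma\in[1/2,1]$, there is a DBN bandit on which $R(n)=\Omega(B(n))$.*

*Proof.* Let $\bar R$ be the worst-case regret of the algorithm. We use three families of instances.

**(a) Many similar items: $\bar R=\Omega(\sqrt{Ln})$.** Let $g=\lfloor H\rfloor$, $\varepsilon=1/(8H)$, $\Delta=\sqrt{L/n}/(500H)$, and $a\equiv1$. Each item is independently *good* with probability $\pi=g/(4L)\le1/8$. Good items have relevance $\varepsilon+\Delta$, and the others have relevance $\varepsilon$. Expectations in this part include this prior.

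Let $S=\sum_{d\le g}d\mu_d$. Note that $\gamma^H\ge1/4$. If $g=K$, then $S=\sum_{i\le K}\gamma^{i-1}\ge g/4$. Otherwise $\mu_d\ge1/(8g)$ for all $d\le g$. In both cases, $S\ge g/16$.

Let $V$ be the number of good items. Since $(V-g)_+\le V(V-1)/(2g)$, we have $\mathbb E\min\{g,V\}\ge7g/32$. Hence $\mathbb E\min\{d,V\}\ge7d/32$ for all $d\le g$.

Let $p_e\in[0,1]$ be the time average of $\sum_{d\le g}\mu_d\mathbf 1\{e\text{ is in the top }d\}$. Let $m_e$ be the sum of $\gamma^{i-1}$ over all steps in which $e$ is shown, where $i$ is its position. Then $\sum_ep_e=S$ and $\sum_em_e\le nH$. We apply Pinsker's inequality and Lemma 5 with the other items fixed, and then Jensen's inequality, to get
$$\mathbb E[p_e\mid e\text{ good}]\le\mathbb E[p_e\mid e\text{ not good}]+\Delta\sqrt{\mathbb E[m_e\mid e\text{ not good}]/\varepsilon}\le\frac{\mathbb Ep_e}{1-\pi}+\Delta\sqrt{2\,\mathbb Em_e/\varepsilon}.$$
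By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{e\text{ good}}p_e\le\frac S7+\pi\Delta\sqrt{2LnH/\varepsilon}=\frac S7+\frac g{500}\le0.18\,S .$$
For $d\le g$, each good item by which the top $d$ falls short of $\min\{d,V\}$ adds at least $\Delta(1-2\varepsilon)^{d-1}\ge3\Delta/4$ to $r_d$. So $\bar R\ge\frac34n\Delta\,(7/32-0.18)S=\Omega(\sqrt{Ln})$.

**(b) One very attractive item: $\bar R=\Omega((n^2/H)^{1/3})$.** If $n<H^2$, this follows from (a). Otherwise let $\varepsilon=(nH)^{-1/3}/8\le1/(8H)$. Item $1$ has attraction probability $1$. Its relevance is $\varepsilon$ in one instance and $3\varepsilon$ in the other. All other items have $a=w=2\varepsilon$.

For item $1$, we have $Q\le2\varepsilon H\le1/4$ in every list. So $\mathrm{KL}_n=O(n\varepsilon^3H)=O(1)$ by Lemma 5. Whether or not item $1$ is in the top $d$, we have $r_d+r'_d=\varepsilon(1-2\varepsilon)^{d-1}$. Since $\sum_dd\mu_d\le H$, every list satisfies $\operatorname{reg}+\operatorname{reg}'\ge3\varepsilon/4$. Now apply (5).

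**(c) Competition for the last position.** Let $0<2\Delta\le\varepsilon\le1/(8K)$ and $b\in\{1,1/(2K)\}$. The base instance has

* $K-1$ items with $a=w=3\varepsilon$,
* one item with $a=w=\varepsilon+\Delta$, and
* $L-K$ *challengers* with $a=b$ and $w=\varepsilon$.

For each challenger $e$, alternative $e$ raises its relevance to $\varepsilon+2\Delta\le b/2$. Let $\mathrm{KL}_e(A)$ be the one-step divergence from the base instance to this alternative. Put $v=\varepsilon$ if $b=1$, and $v=b$ otherwise. Let
$$c=\min\Big\{b\Big(1-\gamma+\frac\Delta{K\varepsilon}\Big),\ \varepsilon v\Big\}.$$
We claim that every list satisfies
$$\sum_e\mathrm{KL}_e(A)=O(\Delta^2/c)\cdot\operatorname{reg}(A),\tag{6}$$
where the regret is in the base instance.

Since $(1-3\varepsilon)^K\ge1/2$, each $r_d$ is at least half of the shortfall in total relevance of the top $d$. If the challengers in $A$ occupy a set $I$ of $m\ge1$ positions, this gives
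$$\operatorname{reg}(A)\ge\varepsilon\sum_{i\in I}(\gamma^{i-1}-\gamma^{K-1})+\gamma^{K-1}\big(\Delta/2+\varepsilon(m-1)\big).\tag{7}$$

Suppose that $m\ge2$. Then (7) is at least $\frac\varepsilon2\sum_{i\in I}\gamma^{i-1}$. By Lemma 5, the challenger at position $i$ has $\mathrm{KL}_e(A)\le8\gamma^{i-1}\Delta^2/v$, where we use $Q\le1/2$ when $b=1/(2K)$. So (6) holds.

Suppose that $I=\{i\}$, and let $\Gamma=\sum_{j=i}^{K-1}\gamma^{j-1}$. Then $Q\le3/8$ and $\gamma^{i-1}Q\le3\varepsilon\Gamma$, so $\mathrm{KL}_e(A)=O(\Delta^2\varepsilon\Gamma/b)$. We also have $\gamma^{i-1}-\gamma^{K-1}=(1-\gamma)\Gamma$ and $\gamma^{i-1}\ge\Gamma/K$. Thus (7) is at least
$$\frac\varepsilon2(1-\gamma)\Gamma+\frac\Delta2\gamma^{i-1}\ge\frac{\varepsilon\Gamma}2\Big(1-\gamma+\frac\Delta{K\varepsilon}\Big),$$
and (6) holds again. It is trivial if $A$ has no challenger.

By (6), some alternative $e$ has $\mathrm{KL}_n=O(\Delta^2\bar R/(cL))$. A list that contains $e$ has regret at least $\gamma^{K-1}\Delta/2$ in the base instance. A list without $e$ has at least this regret in the alternative. So (5) yields
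$$\bar R=\Omega\big(\min\{n\gamma^K\Delta,\ cL/\Delta^2\}\big).$$

For $\Delta\le1/(512K^2)$, all three of the following choices are feasible.

| $b$ | $\varepsilon$ | lower bound on $c$ |
|---|---|---|
| $1$ | $(\Delta/K)^{1/3}$ | $(\Delta/K)^{2/3}$ |
| $1/(2K)$ | $(\Delta/K)^{1/2}$ | $\Delta^{1/2}K^{-3/2}/2$ |
| $1$ | $1/(8K)$ | $\nu/64$ |

Therefore $\bar R=\Omega(\min\{n\gamma^K\Delta,\,L\psi(\Delta)/\Delta^2\})$. For larger $\Delta$, we have $\psi(\Delta)=O(\Delta)$, so this minimum is $O(\sqrt{Ln})$ and the same bound follows from (a). Setting $\Delta=\rho/\gamma^K$ and using that $\psi$ is increasing, we get
$$\bar R=\Omega\big(\min\{n\rho,\ M\psi(\rho)/\rho^2\}\big)\quad\text{for every }\rho>0.$$
Balancing $n\rho$ against each term of $M\psi(\rho)/\rho^2$ gives the three remaining terms of $B(n)$. ∎

### 4.4 Discussion

When $n\le\min\{LK^4,L^3H^2\}$, the minimax regret is $\tilde\Theta(\sqrt{Ln})$. This is also the rate of cascading bandits, where the reward is observed (Vial et al., 2022). Up to this horizon, hiding satisfaction costs at most logarithmic factors.

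At longer horizons there are two obstacles, and Theorem 1 shows that no other is worse. One item may be so attractive that no probe is good enough for it. This costs $(n^2/H)^{1/3}$, regardless of $L$. In addition, many items may compete for the last position, where satisfaction leaves no trace. This accounts for all terms with $M$.

For $\gamma=1$ and $L\ge K^3$, the rate passes through four regimes.

| Horizon | Minimax regret, up to logarithmic factors |
|---|---|
| $L\le n\le LK^4$ | $L^{1/2}n^{1/2}$ |
| $LK^4\le n\le LK^{11}$ | $L^{3/7}K^{-2/7}n^{4/7}$ |
| $LK^{11}\le n\le L^6/K^4$ | $L^{2/5}K^{-3/5}n^{3/5}$ |
| $n\ge L^6/K^4$ | $K^{-1/3}n^{2/3}$ |

For any fixed $\gamma<1$, the rate simplifies to $\sqrt{Ln}+(1+L\gamma^{2K}/K^2)^{1/3}n^{2/3}$. A list whose length is logarithmic in $L$ is therefore enough to remove $L$ from the $n^{2/3}$ term.

## 5. Related Work

The closest work is that on *DCM bandits* (Katariya et al., 2016), which poses the problem of maximizing unobserved satisfaction from multiple clicks. Their algorithm estimates attraction probabilities only. The DBN contains their model when the termination probabilities are equal, and otherwise the two models are incomparable. Kveton et al. (2015) ran a cascading bandit algorithm on a DBN with equal satisfaction probabilities, treating the last click as satisfactory, without a regret analysis for that model. Cao et al. (2020) allow multiple clicks and abandonment, but their reward is the number of clicks.

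Vial et al. (2022) found the minimax regret of *cascading bandits*. We use their insight that the hard instances have small relevances and call for variance-aware confidence bounds. Part (a) of our lower bound adapts their type of instance, and that of Lattimore et al. (2018), to $\gamma\le1$.

Algorithms for *general click models* (Zoghi et al., 2017; Lattimore et al., 2018) learn to sort by attractiveness, which can have linear regret in the DBN. We borrow from them the idea of exploring by permuting items that are not yet distinguished. Our phases follow elimination algorithms (Auer & Ortner, 2010). Inverse-propensity weights and calibration by swaps are used in offline learning to rank (Joachims et al., 2017).

DBN bandits are a *partial monitoring* problem. In such problems, $n^{2/3}$ regret arises when information must be bought with suboptimal actions (Bartók et al., 2014), and this also happens in ranking with top-$k$ feedback (Chaudhuri & Tewari, 2017). The classification of finite games concerns a fixed game as $n\to\infty$. It does not give the dependence on $L$ and $K$, which is where our exponents $4/7$ and $3/5$ appear.

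## 6. Conclusions

We showed that item-dependent satisfaction can be learned online from clicks alone, and we determined the worst-case cost of doing so in the DBN up to logarithmic factors. Our results are theoretical, and we did not optimize these factors.

Several questions remain. Our algorithm needs the persistence $\gamma$, and we do not know whether learning it changes the rate. It would also be useful to have gap-dependent bounds, an algorithm that does not need the horizon, and an extension to items with features.

## A. Proofs

### Proof of Lemma 1

Consider an average of $N$ i.i.d. variables with second moment at most $v$ and magnitude at most $q$. By Bernstein's inequality, it deviates from its mean by $O(\sqrt{v\log n/N}+q\log n/N)$, except with probability $n^{-c}$ for any fixed $c$. Each list and sample size is fixed before its samples are drawn, and the algorithm forms polynomially many averages. So all bounds below hold together with probability at least $1-1/n$. Put $\xi=\sqrt{\log n/\Lambda}$, a constant that we can make as small as needed.

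*Classes.* By induction, the items that enter stage $b$ have $a\le b$. Position $i$ of a group is then examined with probability between $\frac78\gamma^{i-1}$ and $\gamma^{i-1}$. So the rescaled click frequency has mean in $[7a/8,a]$, and it deviates by at most $b/12$. An item that gets class $b$ has $a\ge b/4$. An item that remains has $a\le\frac87\cdot\frac{5b}{12}<b/2$. This proves (2).

*Probes.* We have $\alpha(P)\ge\frac12\min\{1,\sum_Pa\}$. A test that is run has $b>\delta>b_{\min}$. So $\alpha\in[\varphi/8,\varphi]$ in balanced tests and in tests against the leader. The other probes, $P^\circ$ and $P_F$, are used only when $\sum_Pu\ge\rho_*\ge4hb_{\min}$. Since $u(e)\le2b(e)$, (2) gives $a(e)\ge u(e)/8-b_{\min}/4$, and hence $\sum_Pa\ge\sum_Pu/16$. Thus $\alpha\ge\varphi/32$ in all cases.

*Bias.* Let $\eta=|\alpha/\hat\alpha-1|$, and write $a,w$ for $a(e),w(e)$. We have $Y=0$ unless $e$ is examined and does not satisfy the user. On that event, $Y$ is independent of $Z$. Moreover, if the next attractive item is at position $j$, the user reaches it with probability $\gamma^{j-i}$. So the conditional mean of $Y$ is $\beta=1-\pi+\pi\alpha/\hat\alpha$, where $\pi$ is the probability that no item between $e$ and $P$ is attractive. Hence
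$$\mathbb E\,G(z)=x\big[a-(a-w)\beta-za-z(1-a)\beta\big]=x(w-z)-x(\beta-1)\big[a-w+z(1-a)\big].$$
The bias is therefore at most $2xb\eta$.

*Direct calibration.* The recorded variable has mean $\alpha$ and lies in $[0,2]$. Since $\varphi bN=\Lambda b^2/\delta^2\ge\Lambda$, we get $\eta=O(\xi\delta/b)$. So $\eta\le1$, and the bias is $O(\xi\delta)$.

*Swap calibration.* Let $x_0\ge x$ be the probability of examining the first target. Let $q\in[\varphi/16,\varphi]$ be the probability that a user who examines this target clicks in $T$. The two frequencies have means
$$p_1=x_0q,\qquad p_2=x_0\gamma^t(1-\alpha)q=\gamma^t(1-\alpha)p_1.$$
Since $\varphi N\ge\Lambda$, both deviate by $O(\sqrt{\varphi\log n/N})=O(\xi\varphi\delta/\sqrt b)$. The true $\alpha$ is feasible in the minimization, so $p_1|\hat\alpha-\alpha|$ obeys the same bound. Since $\hat\alpha\ge\varphi/32$,
$$x_0b\eta=O(\xi\delta\sqrt b/\varphi)=O(\xi\delta).$$
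The last step uses $\varphi^2=\min\{1,t^2b^2\}\ge b$. Also, $\eta\le32$.

*Deviations in direct and swap tests.* We have $Y\le8/\hat\alpha=O(1/\varphi)$ and $\beta=O(1)$. So both $Z(1-Y)$ and $b[Z+(1-Z)Y]$ have magnitude $O(1/\varphi)$ and second moment $O(b/\varphi)$. Their averages deviate by $O(\xi\delta+\xi^2\delta^2/b)=O(\xi\delta)$. As $G$ is affine in $z$, the lemma follows for these tests.

*Saturated tests.* Here $\eta=1-\alpha\le e^{-tb/4}\le n^{-2}$, so the bias is at most $2n^{-2}\le\delta/4$. Also, $Y\le4$.

Suppose that $e$ is clicked and does not satisfy the user. Let $g$ be the distance to the next attractive item in $T\cup P$. No such item exists with probability at most $n^{-2}$. Otherwise,
$$\mathbb E[(1-Y)^2\mid g]=\gamma^{-g}-1\le4g(1-\gamma).$$
All these items have $a\ge b/4$, so $\mathbb E[g;\ g\text{ exists}]\le4/b$. Therefore
$$\mathbb E[Z(1-Y)^2]\le w+16(1-\gamma)+n^{-2}=O(w+s).$$
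The slope of $G$ is at most $4$ in magnitude. With $N=\Lambda s/\delta^2$ and $\delta<s\le1$, the deviation of $\hat G(z)$ is
$$O\big(\xi\delta\,(\sqrt{1+w/s}+z/\sqrt s)\big)=O\big(\xi\delta\,(1+\max\{z,w\}/s)\big).\qquad∎$$

### Proof of Lemma 2

If the test is skipped, then $\theta-\ell(e)\le\min\{b,\theta\}\le\delta(1+\theta/s)$, and we are done.

Otherwise, consider a target that is examined with probability $x\ge64\delta/s$. Rearranging (3) gives
$$x(u-\ell)\le8\delta(1+\ell/s),\tag{8}$$
and hence $u-\ell\le(s+\ell)/8$. If this target is not in $F(\theta)$ and $t>1$, its relevance is at most $9\theta/8+s/8\le1/(2t)$.

Let $e'$ be the first target, up to and including $e$, that is examined with probability below $64\delta/s$. If there is none, let $e'=e$. By the previous paragraph and $\gamma^h\ge1/2$, the examination probability of $e'$ satisfies
$$x'\ge\frac{x_0}4\prod_{e''\in T\cap F(\theta)}(1-w(e'')).$$
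If $x'<64\delta/s$, the claim follows from $\theta-\ell(e)\le\theta$. Otherwise $e'=e$, and it follows from (8) and $\ell(e)\le\theta\le u(e)$. ∎

### Proof of Lemma 3

Suppose that $d$ ordinary items have $u\ge\theta\ge0$. Then $\theta\le\sum_{P^\circ}u/\min\{d,h\}$. Since also $\theta(1-\theta)^{d-1}\le1/d$, we get
$$\theta(1-\theta)^{d-1}\le\Phi^\circ/\min\{d,h\}.\tag{9}$$
We prove that
$$\gamma^dr_d(A)\lesssim\rho H/d\qquad\text{for all }d\le D.\tag{10}$$
By (1), this gives the first claim.

Let $S$ be the top $d$ items of $A$, and let $\theta$ be the $(d+1)$-th largest score among all items. Start from the $d$ values $w(e)$, $e\in S$. We increase them one at a time and track the product of their complements, which starts at $X_d(A)$. Raising a value from $v$ to $v'$ lowers this product by $v'-v$ times the product of the other $d-1$ complements. We call this amount the *drop*. The value of a pinned leader is never changed.

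*Stage 1.* Let $i_1,i_2,\dots$ be the ordinary items of $S$ with relevance below $\theta$, in increasing order of relevance. Raise them to $\theta$ in this order.

The items $i_1,\dots,i_m$ cover $\theta$. They are disjoint from $F(\theta)\subseteq S$, so $k(\theta)+m\le d$. Also, $\theta-w(i_m)\le\theta-\ell(i_j)$ for every $j\le m$. At the $m$-th raise, the other values include those of $F(\theta)$ and $m-1$ copies of $\theta$. By (I), $\gamma^d$ times the drop is at most
$$(1-\theta)^{m-1}\kappa\rho\,(1/m+\theta).$$
These terms sum to $\lesssim\rho$. After this, if an unpinned leader is in $S$ and has relevance below $\theta$, raise it to $\theta$ as well.

*Stage 2.* Let $j_1,j_2,\dots$ be the items outside $S$ with relevances $\theta_1\ge\theta_2\ge\dots>\theta$. At step $m$, replace the smallest changeable value by $\theta_m$ if this increases it, and stop otherwise.

The items $j_1,\dots,j_m$ have $\ell\le\theta$, so they all cover $\theta_m$. The values replaced so far are all below $\theta_m$. Hence the other $d-1$ values include $\theta_1,\dots,\theta_{m-1}$ and the values of $F(\theta_m)\subseteq S$. In particular, $k(\theta_m)+m\le d$. The increase at step $m$ is at most $\theta_m-\theta\le\theta_m-\ell(j_i)$ for every $i\le m$.

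If $j_m$ is ordinary, then at least $m/2$ of $j_1,\dots,j_m$ are ordinary. By (I) at threshold $\theta_m$, $\gamma^d$ times the drop is at most
$$\prod_{i<m}(1-\theta_i)\cdot\kappa\rho\,(2/m+\theta_m).$$
These terms also sum to $\lesssim\rho$.

*An unpinned leader* accounts for at most one step, either at the end of Stage 1 or as some $j_m$. In both cases $\ell(e^\circ)\le\theta$, the increase is at most $u(e^\circ)-\ell(e^\circ)$, and all other values are at least $\theta$. At least $d$ ordinary items have a score of at least $\theta$. So by (II) and (9), the drop is at most
$$8\rho\,(1-\theta)^{d-1}\Big(1+\frac{H\theta}{\Phi^\circ}\Big)\le8\rho+\frac{8\rho H}{\min\{d,h\}}\lesssim\frac{\rho H}d.$$
After both stages, the sorted values dominate the $d$ largest relevances. The product is then at most $X_d(A^*)$, and (10) follows.

*If the leader is pinned,* the final product is at most that of the best $d$-set that contains $e^\circ$. This equals $X_d(A^*)$ if $e^\circ$ is in the top $d$ of $A^*$. Otherwise it exceeds $X_d(A^*)$ by at most $v(1-v)^{d-1}$, where $v=w(A^*_d)$. By (9) and $\Phi^\circ\le H\rho_*$, this is $\lesssim\rho H/d$. So (10) holds again.

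For the second claim, note that the top $d$ of $A'$ contains the top $d-g$ of $A$. For $d>2g$ and $v=w(A^*_{d-g+1})$,
$$r_d(A')\le r_{d-g}(A)+X_{d-g}(A^*)-X_d(A^*)\le r_{d-g}(A)+gv(1-v)^{d-g}\le r_{d-g}(A)+\frac{2g}d.$$
For $d\le2g$, we have $r_d(A')\le1\le2g/d$. So $\gamma^dr_d(A')\lesssim(\rho H+g)/d$ for all $d\le D$, and (1) completes the proof. ∎

### Proof of Lemma 4

Both conditions are trivial for $\rho=1$ and $\kappa\ge1$. Pinning preserves (I), because at any threshold covered by an ordinary item it can only increase $k$ and decrease $\chi$. So it is enough to check the intervals directly after an update.

Step 1 gives $u(e^\circ)-\ell(e^\circ)\le8\delta$. This follows from (3) with $x=s=1$, and it is trivial if the test is skipped. The update does not decrease $\ell(e^\circ)$ or increase $\Phi^\circ$, so (II) holds.

For (I), a superscript $-$ marks quantities before the update. Take $m$ ordinary items that cover $\theta$ after the update, where $k(\theta)+m\le D$. They also covered $\theta$ before it, and $k^-(\theta)\le k(\theta)$.

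*Case 1: $k^-(\theta)\le K-2$.* Let $W$ be the number of windows, and let $J\lesssim1$ be $W+2$ times the number of classes. Let $t$ be the largest power of two not exceeding
$$\max\{1,\ \min\{m/J,\ h,\ 1/(4\theta)\}\}.$$
Then $\theta$ was admissible for $t$ in Step 2. Since $m\le D\lesssim h$, we also have $1/t\lesssim1/m+\theta$.

We claim that one of the $m$ items, $e$, belongs to a bundle with threshold $\theta_T\ge\theta$ and is a target of a test with $(\delta,s)=(\rho/t,1/t)$. For $t=1$, this is true of all of them. For $t>1$, the greedy rule leaves fewer than $2t$ items per class that cover $\theta$ outside such bundles, and at most $Wt$ items per class serve only as probes. So fewer than $tJ\le m$ items fail.

In this test, $x_0=\chi^-(\theta_T)$, or $x_0=1$ if the test is against the leader. The sets $F^-(\theta_T)$ and $T\cap F(\theta)$ are disjoint subsets of $F(\theta)$. Hence $\chi(\theta)\le x_0\prod_{T\cap F(\theta)}(1-w)$, and Lemma 2 gives
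$$\chi(\theta)(\theta-\ell(e))\le256\rho\,(1/t+\theta)\lesssim\rho\,(1/m+\theta).$$

*Case 2: $k^-(\theta)=K-1$.* Then $D=K$, $m=1$, $F(\theta)=F^-(\theta)$, and the item $e$ was a candidate in Step 3.

Suppose that $\theta>3\log n/K$. Then $K>3$, and at least $K-2$ items of $F(\theta)$ have relevance above $\theta$. So $\chi(\theta)\le(1-\theta)^{K-2}\le1/n\le\rho$, which is enough.

Otherwise, the test of $e$ satisfies $t=1$ or $t\theta\le1/4$. It has $x_0=1$ and no target in $F(\theta)$. We also have $\theta\le\sum_{P_F}u^-/h$. Together with $\theta\le3\log n/K$, this gives $\theta\lesssim\Phi/K\le s$. By Lemma 2, $\theta-\ell(e)\lesssim\rho/\gamma^K$. Since $\chi(\theta)\le\gamma^{K-1}$, we get $\chi(\theta)(\theta-\ell(e))\lesssim\rho$.

Neither case uses the accuracy of the previous phase. So the hidden factors do not accumulate, and a single $\kappa\lesssim1$ works for all phases. ∎
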